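# Distributed Training with Two Pseudomonotone Workers Can Take Exponentially Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for distributed min-max training are often stated for a pseudomonotone operator shared by all workers. We show that no polynomial guarantee survives when each worker has its own pseudomonotone operator, even with uncompressed communication. With two workers and any fixed positive noise level, every randomized algorithm needs $\exp(\Omega(\epsilon^{-1/2}))$ stochastic gradients to find an $\epsilon$-stationary point of the average. More workers and larger batches reduce the corresponding bound on rounds only by a logarithmic factor. With three workers, the exponential bound on gradients holds without noise. The instances have polynomial dimension and consist of a bilinear game and positive multiples of convex gradients. Conversely, $\exp(\mathrm{poly}(1/\epsilon))$ stochastic gradients per worker suffice, whatever the dimension and the number of workers. The complexity is therefore polynomial for one worker and $\exp(\epsilon^{-\Theta(1)})$ for every fixed larger number.

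## 1 Introduction

A generative adversarial network (GAN) [2] is trained by searching for a zero of the operator that stacks the gradients of its two players. Convergence proofs need some structure on this operator, and pseudomonotonicity is a common choice. Chen, Yang, Shen and Pang [1] use it to analyze DQGAN, a parameter-server version of optimistic mirror descent with quantized gradients. They state a polynomial convergence rate with linear speedup, in a model where all workers sample the same operator.

Workers that hold different data have different operators. The natural extension of [1] is therefore to impose its assumptions on each worker separately. This causes no difficulty for monotone operators, since their average is monotone. An average of pseudomonotone operators need not be pseudomonotone. That well-known fact defeats the usual proof, but it does not say how hard the problem becomes.

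This paper answers that question. Let $L$ be the Lipschitz constant, $G$ the bound on the operators, and $R$ the radius of a ball that is guaranteed to contain a solution. Put
$$K=LR/\epsilon,\qquad \kappa=\min\{G/\epsilon,\sqrt K\}.$$
There are three contributions.

- For $M\ge2$ workers, batch size $B$ and noise level $\sigma>0$, every algorithm needs $e^{\Omega(\kappa)}/\log(MB(1+\epsilon/\sigma))$ rounds (Theorem 1).
- For $M\ge3$, every algorithm needs $e^{\Omega(\kappa)}$ evaluations even if the evaluations are exact (Theorem 2).
- For every $M$ and every dimension, $e^{O(K^6)}$ rounds with batch size $(1+\sigma^2/\epsilon^2)e^{O(K^{12})}$ suffice (Theorem 3).

We know of no earlier superpolynomial lower bound for a fixed number of pseudomonotone components, and of no earlier dimension-free upper bound.

Section 2 fixes the model and reviews earlier work. Section 3 describes the hard instances and the algorithm, and states the results. Section 4 concludes, and the appendices contain the proofs.

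## 2 Notations and Related Work

Norms are Euclidean. We write $[t]=\min\{1,\max\{0,t\}\}$, and $c,C$ denote positive absolute constants.

### 2.1 Generative Adversarial Networks

Following [1, 3], we write $w=(\theta,\phi)$ for the parameters of both players and describe training by an operator $F:\mathbb R^d\to\mathbb R^d$. A point is *$\epsilon$-stationary* if $\|F(w)\|\le\epsilon$. The basic example is the bilinear game $\min_\theta\max_\phi\langle\theta,\phi\rangle$. Its operator
$$J(\theta,\phi)=(\phi,-\theta)$$
is orthogonal and skew-symmetric, hence monotone.

### 2.2 Pseudomonotone Operators

An operator $F$ is *pseudomonotone* [4] if, for all $w,w'$,
$$\langle F(w),w'-w\rangle\ge0\ \Longrightarrow\ \langle F(w'),w'-w\rangle\ge0 .$$
A monotone operator multiplied by any positive function is pseudomonotone. For a single Lipschitz pseudomonotone operator with a solution, the extragradient method with polynomial batch sizes needs $O(\epsilon^{-2})$ iterations [5].

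Our question was prompted by Appendix B.2 of [1]. There pseudomonotonicity is applied to an average of operator values taken at the workers' different points, although the definition only concerns each value separately. Our results neither use nor contradict the convergence theorem of [1].

### 2.3 Distributed Training

Worker $m$ holds an operator $F_m$, and the goal is an $\epsilon$-stationary point of
$$F=\frac1M\sum_{m=1}^M F_m .$$
In one *round*, each worker obtains stochastic evaluations of its operator at up to $B$ points. These points may be arbitrary randomized functions of everything that all workers saw in earlier rounds. After $T$ rounds the algorithm outputs a point. It *succeeds* on an instance if this point is $\epsilon$-stationary with probability at least $2/3$. Communication is unrestricted, so the model includes DQGAN with any compressor.

Polynomial guarantees for heterogeneous workers, such as those of [6], assume monotonicity or the Minty condition for the *average*. The recent federated lower bounds of [7] use monotone instances and are polynomial.

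### 2.4 Lower Bounds

Exponential query lower bounds are known for general fixed-point problems [8, 9] and for general min-max problems [10]. They do not transfer directly to a few pseudomonotone workers. Indeed, the symmetric part of the Jacobian of $F_m$ is positive semidefinite on $F_m(w)^\perp$, so that of $F$ has at most $M$ negative eigenvalues.

The closest earlier work is in economics, where pseudomonotonicity corresponds to the weak axiom of revealed preference. Debreu [11] showed that aggregate excess demand is essentially arbitrary when there are as many consumers as goods. Papadimitriou and Yannakakis [12] derived exponential lower bounds for price adjustment from this. In our setting, that approach encodes a field of dimension about $M$, which a grid search solves with $K^{O(M)}$ queries. For fixed $M$ it can only give polynomial bounds.

We instead use a regularization path that passes through exponentially many well-separated points. Paths with exponentially many linear pieces are known, for example for the Lasso [13], but those have short approximations.

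We also use several standard tools:

- the binary-tree factorization of a triangular matrix, whose logarithmic norm goes back to [14];
- random hidden directions, as in [15];
- simplicial decomposition [16] and Maurey's sampling argument [17];
- an exponential tilt in the spirit of Eldan's measure decompositions [18].

The idea behind Theorem 3 is that Brezis's topological notion of pseudomonotonicity [19] is preserved by sums.

## 3 The Proposed Constructions

### 3.1 Hard Instances

Fix an integer $n\ge2$ and put
$$N=2^n-2,\qquad \ell=\sqrt{3n},\qquad R_0=520\ell .$$
Let $S_{jk}=1$ if $k\ge j+2$, let $S_{jk}=-1$ if $k\le j-2$, and let $S_{jk}=0$ otherwise.

**Definition 1.** Vectors $c_1,\dots,c_N\in\mathbb R^d$ form a *chain* if $\|c_k\|\le\ell$ and $|\langle Jc_j,c_k\rangle-S_{jk}|\le10^{-3}$ for all $j,k$.

Chains exist in dimension $O(n^3)$ (Appendix A.3). Given a chain, put $y_k(w)=\langle c_k,w\rangle$ and define
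$$V(w)=-\sum_{k=1}^N4^{-k}\,[4-y_k(w)]\,c_k+\ell\,\big[\|w\|-R_0\big]\frac{w}{\|w\|}, \tag{1}$$
$$g_s(w)=\Big[\min\Big\{R_0-\|w\|,\ \min_{1\le j\le s-2}\big(y_j(w)-4\big)\Big\}\Big],\qquad 1\le s\le N. \tag{2}$$
The last term of (1) is zero at the origin, and an empty minimum is $+\infty$.

The operator $V$ is the gradient of a convex penalty for the constraints $y_k\ge4$, with geometrically decreasing weights. Where $g_s>0$, the first $s-2$ constraints hold. There $V$ can be amplified by $4^s$ and still have a small Lipschitz constant.

*Gates* are $\ell$-Lipschitz functions $b_1,\dots,b_N$ with $0\le b_s\le g_s$. Given gates, set $b_0\equiv1$ and
$$h(w)=48\max_{0\le s\le N}4^sb_s(w),\qquad W(w)=h(w)V(w),\qquad A(w)=\min\Big\{1,\frac{R_0}{\|w\|}\Big\}Jw. \tag{3}$$

The two-worker instance consists of $A$ and $W$. If $h$ were a constant of order $4^s$, a zero of $A+W$ would have $g_s=1$. An open gate $b_s$ at that point raises $h$ and pushes the zero further along the chain. Each gate is opened by a random direction, and the noise forces an algorithm to learn these directions a few at a time.

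The three-worker instance consists of $A$ and two operators of the form $W$. The positions along the two chains form an $N\times N$ grid, on which the gates encode a planar fixed-point problem.

### 3.2 Search Strategy

For the upper bound we rescale so that $L=R=1$ and $\epsilon=1/K\le1$. Put
$$\Phi(w)=F(w)+\frac\epsilon4w,\quad \gamma=\frac{\epsilon^3}{2\cdot10^6},\quad k_0=\Big\lceil\frac4{\gamma^2}\Big\rceil,\quad T=\big\lceil8e^{8/\gamma^2}\big\rceil,\quad B_0=1+\Big\lfloor\frac{3T^{k_0+1}\sigma^2}{\gamma^2}\Big\rfloor .$$
The method solves the variational inequality of $\Phi$ over a growing polytope by exhaustive search.

**Algorithm 1.** Set $Z_1=\{0\}$. For $t=1,\dots,T$:

1. The server forms the set $\mathcal N_t$ of all averages of $k_0$ elements of $Z_t$, with repetitions allowed.
2. Each worker evaluates its operator $B_0$ times at each $x\in\mathcal N_t$. The server averages the answers and adds $\epsilon x/4$ to obtain $\hat\Phi(x)$.
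3. The server chooses $x_t\in\mathcal N_t$ minimizing $\max_{z\in Z_t}\langle\hat\Phi(x),x-z\rangle$.
4. If $\|\hat\Phi(x_t)\|\le\epsilon/4$, it returns $x_t$. Otherwise it sets $z_t=-2\hat\Phi(x_t)/\|\hat\Phi(x_t)\|$ and $Z_{t+1}=Z_t\cup\{z_t\}$.

If the loop ends without returning, the output is $0$.

### 3.3 Complexity Analysis

The first three assumptions are those of [1], imposed on each worker.

**Assumption 1 (Lipschitz and bounded).** Each $F_m$ is $L$-Lipschitz and satisfies $\|F_m\|\le G$ on $\mathbb R^d$.

**Assumption 2 (Noise).** Given the past and the query points, evaluations are independent. An evaluation by worker $m$ at $w$ has mean $F_m(w)$ and mean squared error at most $\sigma^2$.

**Assumption 3 (Pseudomonotonicity).** Each $F_m$ is pseudomonotone on $\mathbb R^d$.

**Assumption 4 (Boundary condition).** For each $m$, $\langle F_m(w),w\rangle\ge0$ whenever $\|w\|\ge R$.

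By Brouwer's theorem, Assumption 4 gives $F$ and each $F_m$ a zero of norm at most $R$. It also excludes trivially hard instances, in which an otherwise constant field has a zero hidden in a small ball.

We need two properties of the construction. They hold for every chain and every choice of gates.

**Lemma 1.** The operators $A$ and $W$ satisfy Assumptions 1, 3 and 4 with $(L,G,R)=(512\ell^2,520\ell,521\ell)$. Moreover, $\|W\|\le256\ell$ everywhere. For $\|w\|\le R_0$,
$$W(w)=-\sum_k\lambda_kc_k,\qquad \lambda_k=h(w)4^{-k}[4-y_k(w)],\qquad \sum_k\lambda_k\le256. \tag{4}$$

The next lemma says that an approximate zero lies where some gate could be fully open but is not.

**Lemma 2.** Suppose that $\|w\|\le R_0-1$, that $h(w)\le24\cdot4^N$, and that $|\langle Jc_j,Jw+W(w)\rangle|\le1/2$ for all $j$. Define the *level* of $w$ to be the integer $s\in\{1,\dots,N\}$ with $6\cdot4^s<h(w)\le24\cdot4^s$. Then
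$$y_s(w)\le3,\qquad\lambda_s>6,\qquad g_s(w)=1,\qquad b_s(w)\le1/2 .$$

We can now state the main results.

**Theorem 1.** Let $M\ge2$, $B\ge1$, $\sigma>0$ and $\kappa\ge C$. There is a dimension $d\le C\kappa(\kappa^2+\log(MB))$ in which every algorithm that succeeds on all instances satisfying Assumptions 1–4 has
$$T\ \ge\ \frac{e^{c\kappa}}{\log\big(MB(1+\epsilon/\sigma)\big)} .$$
This holds already for additive isotropic Gaussian noise.

**Theorem 2.** Let $M\ge3$, $\sigma=0$ and $\kappa\ge C$. There is a dimension $d\le C\kappa^3$ in which every algorithm that succeeds on all instances satisfying Assumptions 1–4 makes at least $e^{c\kappa}$ evaluations in the worst case.

**Theorem 3.** Let $K\ge1$. Under Assumptions 1–4, for all $M$, $d$ and $G$, Algorithm 1 succeeds with
$$T\le e^{CK^6},\qquad B\le(1+\sigma^2/\epsilon^2)\,e^{CK^{12}} .$$

Fix $M\ge2$ and positive $L,G,R,\sigma$, and let $\epsilon\to0$. The optimal number of stochastic gradients then lies between $\exp(\Omega(\epsilon^{-1/2}))$ and $\exp(O(\epsilon^{-12}))$. A polynomial number of rounds would require a doubly exponential batch size.

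Theorem 1 also applies under the common assumption of bounded heterogeneity, $\|F_m-F\|\le\zeta$. If $\zeta\le\epsilon/2$, it is enough to solve one worker's problem to accuracy $\epsilon/2$, at polynomial cost. Taking $G=\zeta/2$ shows that the cost is exponential in $\zeta/\epsilon$ throughout the range $2C\le\zeta/\epsilon\le\sqrt K$.

## 4 Conclusion

Polynomial guarantees under the assumptions of [1] cannot be extended to workers with different operators, whatever the algorithm or compressor. Two workers suffice for exponential hardness with noise, and three suffice without it. Averaging nevertheless preserves enough structure for a bound independent of the dimension and of the number of workers.

Three questions remain open. The exponents $1/2$ and $12$ do not match. Two workers with exact evaluations are covered by neither lower bound. Finally, our assumptions, like those of [1], concern only the operators. We do not claim that $W$ is the gradient field of a two-player game, and that additional structure might help.

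## References

[1] X. Chen, S. Yang, L. Shen, X. Pang. A distributed training algorithm of generative adversarial networks with quantized gradients. arXiv:2010.13359, 2020.

[2] I. Goodfellow et al. Generative adversarial nets. NeurIPS, 2014.

[3] G. Gidel, H. Berard, G. Vignoud, P. Vincent, S. Lacoste-Julien. A variational inequality perspective on generative adversarial networks. ICLR, 2019.

[4] S. Karamardian. Complementarity problems over cones with monotone and pseudomonotone maps. J. Optim. Theory Appl., 1976.

[5] A. Iusem, A. Jofré, R. Oliveira, P. Thompson. Extragradient method with variance reduction for stochastic variational inequalities. SIAM J. Optim., 2017.

[6] A. Beznosikov, P. Richtárik, M. Diskin, M. Ryabinin, A. Gasnikov. Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees. NeurIPS, 2022.

[7] K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. Optimal rates for federated variational inequalities under different relaxations of bounded variance assumption. arXiv:2610.12641, 2026.

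[8] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. J. Complexity, 1989.

[9] X. Chen, S.-H. Teng. Paths beyond local search: a nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088; FOCS, 2007.

[10] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

[11] G. Debreu. Excess demand functions. J. Math. Econom., 1974.

[12] C. Papadimitriou, M. Yannakakis. An impossibility theorem for price-adjustment mechanisms. PNAS, 2010.

[13] J. Mairal, B. Yu. Complexity analysis of the Lasso regularization path. ICML, 2012.

[14] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. Studia Math., 1970.

[15] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

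[16] S. Lawphongpanich, D. Hearn. Simplicial decomposition of the asymmetric traffic assignment problem. Transportation Res. B, 1984.

[17] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

[18] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Related Fields, 2020.

[19] H. Brezis. Équations et inéquations non linéaires dans les espaces vectoriels en dualité. Ann. Inst. Fourier, 1968.

[20] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math., 1984.

[21] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

## A Proofs of the Lower Bounds

### A.1 Proof of Lemma 1

The function $t\mapsto-[4-t]$ is nondecreasing, so each summand in (1), with its minus sign, is the gradient of a convex function. The last term of (1) is the gradient of a convex nondecreasing function of $\|w\|$. Hence $V$ is monotone. Both $W$ and $A$ are positive multiples of monotone operators, so they are pseudomonotone.

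The operator $A$ is $J$ composed with the projection onto the ball of radius $R_0$. It is therefore $1$-Lipschitz and bounded by $R_0$, and $\langle A(w),w\rangle=0$. For $\|w\|\ge521\ell\ge R_0+1$ we have $\langle V(w),w\rangle\ge(\ell-\ell/3)\|w\|\ge0$. This proves Assumption 4.

Put $W^{(s)}=48\cdot4^sb_sV$. The operator $V$ is bounded by $4\ell/3$ and has Lipschitz constant at most $\ell^2/3+\ell\le\ell^2$. Thus $W^{(0)}$ is bounded by $64\ell$ and is $48\ell^2$-Lipschitz.

Now let $s\ge1$. Where $b_s>0$, we have $\|w\|<R_0$ and $y_j>4$ for all $j\le s-2$. Consequently, on all of $\mathbb R^d$,
$$W^{(s)}=-b_s\sum_{k=\max\{1,s-1\}}^N48\cdot4^{s-k}\,[4-y_k]\,c_k .$$
The coefficients $48\cdot4^{s-k}$ add up to at most $256$. The sum is therefore bounded by $256\ell$ and is $256\ell^2$-Lipschitz. Since $b_s$ is $\ell$-Lipschitz with values in $[0,1]$, the operator $W^{(s)}$ is bounded by $256\ell$ and is $512\ell^2$-Lipschitz.

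At each point, $W=W^{(s)}$ for any index $s$ attaining the maximum in (3). This gives $\|W\|\le256\ell$ and (4). If $w'$ is close enough to $w$, every maximizing index at $w'$ is also maximizing at $w$, so
$$\|W(w')-W(w)\|\le512\ell^2\|w'-w\| .$$
This holds near every point of any segment, so $W$ is $512\ell^2$-Lipschitz. ∎

### A.2 Proof of Lemma 2

The level is well defined because $48\le h(w)\le24\cdot4^N$. Put $r=Jw+W(w)$. By (4),
$$Jw=r+\sum_k\lambda_kc_k. \tag{5}$$
Since $J$ is orthogonal, $y_j(w)=\langle Jc_j,Jw\rangle$. Definition 1 and the hypothesis on $r$ give
$$\Big|\,y_j(w)-\sum_{k\ge j+2}\lambda_k+\sum_{k\le j-2}\lambda_k\Big|\le\frac12+\frac{256}{1000}<1. \tag{6}$$

We have
$$\sum_{k\ge s+2}\lambda_k\le24\cdot4^s\sum_{k\ge s+2}4^{-k}\le2 .$$
So (6) gives $y_s(w)\le3$, and therefore $\lambda_s=h(w)4^{-s}>6$.

Next let $j\le s-2$ and suppose that $\lambda_k=0$ for all $k<j$. Then (6) gives $y_j(w)\ge\lambda_s-1>5$, so $\lambda_j=0$ as well. By induction, $y_j(w)>5$ for all $j\le s-2$. Together with $\|w\|\le R_0-1$, this gives $g_s(w)=1$.

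Finally, $48\cdot4^sb_s(w)\le h(w)\le24\cdot4^s$, so $b_s(w)\le1/2$. ∎

### A.3 Chains and Scaling

**Chains.** Number the leaves of a complete binary tree of depth $n$ by $0,\dots,2^n-1$ from left to right. Let $p_i$ be the indicator vector of the internal nodes at which the path to leaf $i$ turns left, and let $q_i$ be that of the nodes at which it turns right. Two paths turn differently at a common node only where they separate. Hence
$$\langle p_i,q_k\rangle=\mathbf 1\{i<k\},\qquad \|p_i\|^2\le n,\qquad\|q_i\|^2\le n .$$

The Johnson–Lindenstrauss lemma [20] gives, for any $P$ vectors, a linear map into dimension $O(\tau^{-2}\log P)$ that preserves their squared norms within a factor $1\pm\tau$. Apply it with $\tau=1/(2000n)$ to all sums and differences of the vectors $p_i,q_k$. By polarization, every inner product, including every squared norm, changes by at most $1/2000$. From now on $p_i,q_k$ denote the images, which lie in $\mathbb R^{D'}$ with $D'=O(n^3)$. For $1\le j,k\le N$,
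$$|\langle p_{j+1},q_k\rangle-\langle q_j,p_{k+1}\rangle-S_{jk}|\le10^{-3},\qquad \|q_k\|^2+\|p_{k+1}\|^2+1\le\ell^2. \tag{7}$$
In particular, the vectors $(q_k,p_{k+1})$ form a chain.

**Workers.** Let $H_1=A$, and let $H_2$, or $H_2$ and $H_3$, be operators of the form $W$. Split the workers as evenly as possible into one group per operator. The group sizes satisfy $M_i\ge M/6$. Give each worker in group $i$ the operator $\frac{M}{6M_i}H_i$. The factor is at most one, so the constants of Lemma 1 still apply, and the average is $\frac16\sum_iH_i$.

Put $\epsilon_0=1/(12\ell)$. Every $\epsilon_0$-stationary point $w$ of this average satisfies
$$\Big\|\sum_iH_i(w)\Big\|\le\frac1{2\ell},\qquad \|w\|\le R_0-1,\qquad A(w)=Jw. \tag{8}$$
The last two statements follow from $\min\{\|w\|,R_0\}=\|A(w)\|\le512\ell+1\le R_0-1$.

**Scaling.** Take $n=\lfloor\kappa/20000\rfloor$, and replace each worker's operator $H$ by
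$$w\mapsto12\ell\epsilon\,H(521\ell w/R).$$
The new operators satisfy Assumptions 3 and 4. They are bounded by $18720\,n\epsilon\le G$, and their Lipschitz constant is at most
$$12\cdot512\cdot521\cdot9\,n^2\epsilon/R\le(20000n)^2\epsilon/R\le L .$$
It therefore suffices to prove the lower bounds for the unscaled instances, with accuracy $\epsilon_0$ and noise level $\sigma_0=\sigma/(12\ell\epsilon)$.

### A.4 Proof of Theorem 1

**The instance.** Let $v_1,\dots,v_N$ be independent uniform unit vectors in $\mathbb R^D$. Write $w=(\theta',\theta'',\phi',\phi'')$ with $\theta',\phi'\in\mathbb R^{D'}$ and $\theta'',\phi''\in\mathbb R^D$, so that $Jw=(\phi',\phi'',-\theta',-\theta'')$. Define
$$c_k=(q_k,v_k,p_{k+1},0),\qquad b_s(w)=\min\big\{g_s(w),\ [\langle v_s,\phi''\rangle-4]\big\}.$$
The vectors $v_k$ do not contribute to $\langle Jc_j,c_k\rangle$. By (7), the $c_k$ form a chain for every outcome, and the $b_s$ are gates. Among the random vectors, $b_s$ depends only on $v_1,\dots,v_s$. We use the operators $A$ and $W$, and add independent $N(0,\sigma_0^2I/d)$ noise to each evaluation.

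For a uniform unit vector $v\in\mathbb R^D$, a fixed $x\neq0$ and $\tau>0$, the spherical cap bound [21] states that
$$\Pr\{\langle v,x\rangle\ge\tau\|x\|\}\le e^{-D\tau^2/2}. \tag{9}$$
Choose $D=O(n(n+\log(MB)))$ so that
$$N^2e^{-10^{-6}D/2}\le\frac1{10},\qquad MBN^2e^{-8D/R_0^2}\le\frac1{10}. \tag{10}$$
Then $d=2(D'+D)$ obeys the stated bound. Let $E$ be the event that $|\langle v_j,v_k\rangle|\le10^{-3}$ for all $j\ne k$. By (9) and (10), $\Pr(E)\ge9/10$.

**Step 1: on $E$, every $\epsilon_0$-stationary point has $b_N(w)>0$.** Suppose that $b_N(w)=0$. Then $h(w)\le12\cdot4^N$, and by (8) Lemma 2 applies. Let $s$ be the level of $w$. Taking the inner product of the second block of (5) with $v_s$ gives
$$\langle v_s,\phi''\rangle\ge\lambda_s-\frac{256}{1000}-\frac1{2\ell}\ge5 .$$
Since $g_s(w)=1$, we obtain $b_s(w)=1$. This contradicts $b_s(w)\le1/2$.

**Step 2: a truncated run.** Let $\Delta$ be the least positive integer with
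$$4^\Delta\ge80N\ell\sqrt{MBd}/\sigma_0 ,$$
and suppose that $T\Delta<N$. Define $W_t$ like $W$, but keep only the indices $s\le(t-1)\Delta$ in the maximum in (3) and the indices $k\le t\Delta$ in the sum in (1). Then $W_t$ depends only on $v_1,\dots,v_{t\Delta}$.

In the *truncated run*, round $t$ is answered using $W_t$ in place of $W$. Regard the output as a point of round $T+1$. Call a point $w$ of round $t$ *good* if $b_s(w)=0$ for all $s>(t-1)\Delta$.

In the truncated run, the points of round $t$ are independent of the vectors $v_s$ with $s>(t-1)\Delta$. The inequality $b_s(w)>0$ requires both $\|w\|<R_0$ and $\langle v_s,\phi''\rangle>4$. By (9), it has probability at most $e^{-8D/R_0^2}$ for each such point and index. There are at most $MBT+1\le MBN$ points. By (10), all of them are good with probability at least $9/10$.

**Step 3: comparison with the true run.** At a good point of round $t$, truncation does not change $h$, and $h\le48\cdot4^{(t-1)\Delta}$. Hence
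$$\|W(w)-W_t(w)\|\le48\cdot4^{(t-1)\Delta}\,\ell\sum_{k>t\Delta}4^{-k}\le16\ell\,4^{-\Delta}.$$

Give both runs the same vectors $v_k$ and the same random seed. Suppose that their histories agree before round $t$ and that all points of round $t$ are good. The answers in that round are then Gaussian vectors with the same covariance $\sigma_0^2I/d$, and their means differ by at most $16\ell4^{-\Delta}\sqrt{MB}$. By Pinsker's inequality, their total variation distance is at most
$$\frac{16\ell\,4^{-\Delta}\sqrt{MB}\,\sqrt d}{2\sigma_0}\le\frac1{10N}.$$
Couple the answers maximally, round by round. The probability that the runs first differ in a round whose points are all good is at most $T/(10N)\le1/10$.

With probability at least $7/10$, therefore, the event $E$ holds, the runs agree, and the output is good. Since $N>T\Delta$, a good output has $b_N=0$, so by Step 1 it is not $\epsilon_0$-stationary. By averaging, for some fixed $v_1,\dots,v_N$ the output is $\epsilon_0$-stationary with probability at most $3/10$.

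A successful algorithm must thus have $T\ge N/\Delta$. Since $MB\ge2$, we have $\Delta=O\big(n\log(MB(1+\epsilon/\sigma))\big)$. The theorem follows from $N=2^n-2$ and $n=\lfloor\kappa/20000\rfloor$. ∎

### A.5 Proof of Theorem 2

A map $f:\{1,\dots,N\}^2\to\{0,\pm e_1,\pm e_2\}$ is a *discrete Brouwer function* if

- $s+f(s)$ lies in the grid for every grid point $s$, and
- $\|f(s)-f(s')\|_\infty\le1$ whenever $\|s-s'\|_\infty\le1$.

Every such function has a zero. Chen and Teng [9, Theorem 2.2] proved that any randomized algorithm that finds a zero needs $\Omega(N)$ expected queries to $f$ in the worst case.

**The instance.** In $\mathbb R^{4D'}$, take the two chains
$$c^1_k=(q_k,0,p_{k+1},0),\qquad c^2_k=(0,q_k,0,p_{k+1}).$$
They satisfy $\langle Jc^1_j,c^2_k\rangle=\langle Jc^2_j,c^1_k\rangle=0$. A superscript $i\in\{1,2\}$ marks the objects built from chain $i$. For a grid point $s=(s_1,s_2)$, put
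$$\beta_s(w)=\min_{i=1,2}\ \min\big\{g^i_{s_i}(w),\ [4-y^i_{s_i}(w)]\big\},$$
and call $s$ *active* at $w$ if $\beta_s(w)>0$. This notion does not depend on $f$.

Any two active points satisfy $\|s-s'\|_\infty\le1$. Indeed, if $s'_i\ge s_i+2$, then activity of $s$ gives $y^i_{s_i}<4$, while activity of $s'$ gives $y^i_{s_i}>4$. In particular, at most four grid points are active at any $w$.

Given $f$, define the gates
$$b^i_k(w)=\max\{\beta_s(w):\ s_i=k,\ f(s)=e_i\},$$
where an empty maximum is zero. They are $\ell$-Lipschitz and satisfy $0\le b^i_k\le g^i_k$. We use the operators $A,W^1,W^2$. Their values at $w$ are determined by the values of $f$ at the active points, so each evaluation costs at most four queries to $f$.

**Decoding.** Let $w$ be $\epsilon_0$-stationary. No grid point with $s_i=N$ has $f(s)=e_i$. Hence $b^i_N\equiv0$ and $h^i\le12\cdot4^N$.

By (8) and (4), $W^2(w)$ lies in the span of the second chain, and so is orthogonal to every $Jc^1_j$. The same holds with the chains exchanged. Thus (8) implies the hypotheses of Lemma 2 for both chains. Let $s=(s_1,s_2)$ be the pair of levels. Lemma 2 gives $\beta_s(w)=1$, and we claim that $f(s)=0$.

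- If $f(s)=e_i$, then $b^i_{s_i}(w)=1$, which contradicts Lemma 2.
- If $f(s)=-e_i$, then $s_i\ge2$, so $h^i(w)>96$. Some gate $b^i_k$ with $k\ge1$ is therefore positive at $w$, and some active point $s'$ has $f(s')=e_i$. But then $\|s-s'\|_\infty\le1$ and $\|f(s)-f(s')\|_\infty=2$, which is impossible.

So one of the at most four points active at $w$ is a zero of $f$.

An algorithm that succeeds with $Q$ evaluations thus finds and verifies a zero of $f$ with $4(Q+1)$ queries and probability at least $2/3$. Repeating it until a zero is found costs at most $6(Q+1)$ expected queries. Hence $Q=\Omega(N)$, which proves the theorem. ∎

## B Proof of the Upper Bound

Replacing $F_m(w)$ by $F_m(Rw)/(LR)$, we may assume that $L=R=1$ and $\epsilon=1/K$. The ratio $\sigma/\epsilon$ is unchanged. Let $X$ be the ball of radius $2$ about the origin. Each $F_m$ has a zero in the unit ball, so $\|F_m\|\le3$ on $X$.

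### B.1 Two Lemmas

The first lemma turns pseudomonotonicity into an inequality that can be averaged over the workers.

**Lemma 3.** Let $u_m(z)=F_m(z)/\|F_m(z)\|$, with $u_m(z)=0$ if $F_m(z)=0$. For all $x,z\in X$,
$$\langle F(x),z-x\rangle\le\frac7M\sum_{m=1}^M|\langle u_m(z),z-x\rangle| .$$

*Proof.* Fix $m$, write $u=u_m(z)$, and put $x'=x+\langle u,z-x\rangle u$. Then $\langle F_m(z),x'-z\rangle=0$, so pseudomonotonicity gives $\langle F_m(x'),z-x'\rangle\le0$. Also $\|z-x'\|\le\|z-x\|\le4$. Therefore
$$\langle F_m(x),z-x\rangle\le\langle F_m(x),x'-x\rangle+\langle F_m(x)-F_m(x'),z-x'\rangle\le(3+4)\|x'-x\| .$$
Since $\|x'-x\|=|\langle u,z-x\rangle|$, averaging over $m$ finishes the proof. ∎

**Lemma 4.** For any $x_1,\dots,x_T\in X$ and $\gamma>0$, there is a probability distribution $\nu$ on $\{1,\dots,T\}$ such that $\max_t\nu_t\le e^{8/\gamma^2}/T$ and $\mathrm{Cov}_\nu(x_t)\preceq\gamma^2I$.

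*Proof.* The function
$$\psi(a)=\log\sum_te^{\langle a,x_t\rangle/\gamma^2}-\frac{\|a\|^2}{2\gamma^2}$$
tends to $-\infty$ at infinity, so it has a maximizer $a$. Take $\nu_t$ proportional to $e^{\langle a,x_t\rangle/\gamma^2}$. The condition $\nabla\psi(a)=0$ says that $a=\mathbb E_\nu x_t\in X$. Hence $|\langle a,x_t\rangle|\le4$, which gives the bound on $\nu_t$. The condition $\nabla^2\psi(a)\preceq0$ says that $\gamma^{-4}\mathrm{Cov}_\nu(x_t)\preceq\gamma^{-2}I$. ∎

### B.2 Main Proof of Theorem 3

Since $|\mathcal N_t|\le T^{k_0}$, the batch size is at most $T^{k_0}B_0$. The stated bounds on $T$ and $B$ follow from $\gamma^{-2}=O(K^6)$.

Given the past, each estimate $\hat\Phi(x)$ has mean squared error at most $\sigma^2/B_0$, and at most $T^{k_0+1}$ estimates are formed. By Markov's inequality and a union bound, all errors are at most $\gamma$ with probability at least $2/3$. We work on this event.

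A point returned in step 4 satisfies $\|F(x_t)\|\le\epsilon/4+\gamma+\epsilon/2\le\epsilon$. Suppose, for a contradiction, that no point is returned in $T$ rounds.

**Step 1: each iterate nearly solves its restricted problem.** Put $\Gamma(x,z)=\langle\Phi(x),x-z\rangle$. On $X$, the operator $\Phi$ is bounded by $7/2$ and is $5/4$-Lipschitz. So $\Gamma(\cdot,z)$ is $9$-Lipschitz on $X$ for each $z\in X$.

Let $P_t=\mathrm{conv}\,Z_t\subseteq X$, and let $\Pi$ be the projection onto $P_t$. By Brouwer's theorem, $x\mapsto\Pi(x-\Phi(x))$ has a fixed point $x^*\in P_t$. This point satisfies $\Gamma(x^*,z)\le0$ for all $z\in P_t$.

Write $x^*$ as the mean of a distribution on $Z_t$. The average of $k_0$ independent samples from that distribution has mean squared distance at most $4/k_0\le\gamma^2$ from $x^*$. So some $x\in\mathcal N_t$ lies within $\gamma$ of $x^*$, and it has $\Gamma(x,z)\le9\gamma$ for all $z\in P_t$. Replacing $\Phi$ by $\hat\Phi$ changes $\Gamma$ by at most $4\gamma$. The choice of $x_t$ therefore gives
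$$\Gamma(x_t,z)\le17\gamma\qquad\text{for all }z\in P_t. \tag{11}$$

**Step 2: the iterates are separated.** For every $x$ we have $\langle\Phi(x),x\rangle\ge-\|\Phi(x)\|$. This follows from the Cauchy–Schwarz inequality if $\|x\|\le1$, and from Assumption 4 otherwise. Hence
$$\Gamma(x_t,z_t)\ge-\big(\|\hat\Phi(x_t)\|+\gamma\big)+2\big(\|\hat\Phi(x_t)\|-\gamma\big)\ge\frac\epsilon4-3\gamma .$$
For $t'>t$ we have $z_t\in P_{t'}$, so (11) gives $\Gamma(x_{t'},z_t)\le17\gamma$. It follows that
$$\|x_t-x_{t'}\|\ge\frac{\epsilon/4-20\gamma}9\ge\frac\epsilon{45}. \tag{12}$$

**Step 3: there cannot be $T$ such iterates.** Take $\nu$ from Lemma 4, and let $\bar x=\mathbb E_\nu x_t$. By the choice of $T$, every atom of $\nu$ is at most $1/8$. Let $t_0$ be a median of $\nu$, so that both $\{t\le t_0\}$ and $\{t\ge t_0\}$ have mass at least $1/2$.

Let $z$ be the conditional mean of $x_t$ given $t\le t_0$. Let $x$ be the random point $x_t$ conditioned on $t\ge t_0$. Under either conditioning, the mean of $\langle u,x_t-\bar x\rangle^2$ is at most $2\gamma^2\|u\|^2$ for every fixed vector $u$. Therefore
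$$\mathbb E|\langle u,z-x\rangle|\le2\sqrt2\,\gamma\|u\|\le3\gamma\|u\|. \tag{13}$$

The definition of $\Phi$ gives the identity
$$\frac\epsilon4\|x-z\|^2=\Gamma(x,z)+\langle F(x),z-x\rangle+\frac\epsilon4\langle z,z-x\rangle .$$
Since $z\in P_{t_0}$, the first term on the right is at most $17\gamma$ by (11). The vectors $u_m(z)$ are fixed, so by Lemma 3 and (13) the second term has expectation at most $21\gamma$. By (13), the third has expectation at most $3\gamma/2$. Thus
$$\frac\epsilon4\,\mathbb E\|x-z\|^2\le40\gamma=\frac{\epsilon^3}{50000}. \tag{14}$$

On the other hand, by (12) at most one iterate is at distance less than $\epsilon/90$ from $z$. Its conditional probability is at most $1/4$. Hence
$$\frac\epsilon4\,\mathbb E\|x-z\|^2\ge\frac\epsilon4\cdot\frac34\cdot\frac{\epsilon^2}{8100}=\frac{\epsilon^3}{43200},$$
which contradicts (14). So Algorithm 1 returns an $\epsilon$-stationary point with probability at least $2/3$. ∎
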